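# Truthful approximate minimization for the multi-unit Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-unit auction is a Knapsack Problem whose profit functions are known only to the bidders. Its equivalent minimization version is the purchase of a prescribed number of units from sellers with private costs. For arbitrary nondecreasing integer cost functions we give a universally truthful mechanism that always meets the demand, is $\varepsilon$-approximate in expectation and runs in fully polynomial expected time. The same outcome is $\varepsilon$-approximate in expectation for the maximization version. The demand may be replaced by any monotone constraint over which explicit bids can be optimized in pseudo-polynomial time. The expectation in the running time cannot be removed. For a fixed number $n\ge2$ of sellers with at most $m$ units each and costs in $\{0,\dots,m\}$, the best factor that a deterministic or universally truthful mechanism achieves with polylogarithmic worst-case communication is $m^{1/2+o(1)}$.

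*Keywords:* Minimization Knapsack Problem; Procurement auctions; Truthful mechanisms; Approximation schemes; Communication complexity

## 1. Introduction

In the multi-unit Knapsack Problem (MU) a capacity $c$ is divided among $n\ge 2$ agents. Agent $i$ can use at most $u_i\in\mathbb N$ units and has a nondecreasing integer profit function $p_i$ with $p_i(0)=0$.

**MU**
$$\max\ \sum_{i=1}^n p_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^n x_i\le c,\quad x_i\in\{0,\dots,u_i\}.$$

We assume $0\le c\le\sum_i u_i$ and put $m:=\max_i u_i$ and $P_i:=p_i(u_i)$. A bound $B$ with $P_i<2^B$ for all $i$ is public. The substitution
$$y_i:=u_i-x_i,\qquad g_i(y_i):=P_i-p_i(u_i-y_i),\qquad d:=\sum_i u_i-c$$
gives an equivalent minimization problem.

**MinMU**
$$\min\ \sum_{i=1}^n g_i(y_i)\qquad\text{s.t.}\quad \sum_{i=1}^n y_i\ge d,\quad y_i\in\{0,\dots,u_i\}.$$

Here $d$ units are bought from sellers with arbitrary nondecreasing cost functions $g_i$. The optimal values satisfy $z_{\max}+z_{\min}=\sum_iP_i$. If $p_i(x)=0$ for all $x<u_i$, we obtain the 0/1 Knapsack Problem and its minimization version. Güntzer and Jungnickel [8] pointed out that an approximation guarantee for one of these versions need not carry over to the other, and constructed greedy algorithms with a guarantee for both. We take up their question when the functions are private.

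A *mechanism* receives reported functions and returns a feasible $y$ and a payment $\pi_i$ to each agent. A deterministic mechanism is *truthful* if, whatever the others report, agent $i$ maximizes $\pi_i-g_i(y_i)$ by reporting his true function. This covers both versions, since $\pi_i+p_i(x_i)$ differs from this utility by a constant. A randomized mechanism is *universally truthful* if it is a probability distribution over truthful deterministic mechanisms. The weaker notion of truthfulness *in expectation* concerns only expected utilities.

Our approximation scheme accesses the functions by asking for single values. *Fully polynomial* means polynomial in $n$, $\log m$, $B$ and $1/\varepsilon$.

## 2. Summary of approximation ratios

As in [8], a mechanism is $\varepsilon$-*approximate* if its objective value deviates from the optimum by at most $\varepsilon$ times the optimum. For randomized mechanisms this refers to the expected value. Table 1 lists known mechanisms together with the results of this paper, which are in italics.

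**Table 1.** Approximation ratios of truthful mechanisms

| Mechanism | Truthfulness | Maximization | Minimization | Complexity |
|---|---|---|---|---|
| One item per agent [2] | deterministic | $\varepsilon$ | $\varepsilon$ | fully polynomial |
| Dobzinski, Nisan [6] | deterministic | $1/2$ | – | polynomial |
| Dobzinski, Dughmi [5] | in expectation | $\varepsilon$ | – | fully polynomial |
| Vöcking [14] | universal | $\varepsilon$ | – | polynomial for fixed $\varepsilon$ |
| *Staircase (Theorem 1)* | universal | $\varepsilon$ | $\varepsilon$ | fully polynomial in expectation |
| *Price List (Theorem 2)* | deterministic | – | $O(n^{3/2}\sqrt{m\log nm})$ | $O(nB\log(m+1))$ bits |
| *Lower bound (Theorem 3)* | deterministic or universal | – | factor $\Omega(\sqrt{m/(C+2)})$ | $C$ bits in the worst case |

The mechanisms of [5,6] optimize exactly over a fixed range of solutions or lotteries and charge Vickrey–Clarke–Groves (VCG) payments. This method breaks down under minimization [7,12]: a finite ratio forces the mechanism to find a solution of cost 0 whenever there is one, so no minimal solution can be left out of the range. Accordingly, the reduction of Dughmi and Roughgarden [7] from approximation schemes to truthful approximation schemes gives only an additive error for covering problems.

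Kothari, Parkes and Suri [10] treat procurement with approximate truthfulness. Minooei and Swamy [11] give truthful mechanisms for other covering problems. We know of no earlier truthful mechanism for the general MinMU with a constant ratio and a running time polynomial in $\log m$.

Several ideas below come from earlier work.

- Giving each agent a VCG problem of his own is due to Vöcking [14]. His scheme may leave agents unserved, which is harmless for a capacity but not for a demand.
- That random perturbations turn pseudo-polynomial algorithms into exact efficient ones goes back to Beier and Vöcking [1] and Röglin and Teng [13]. Its use in mechanism design goes back to [7].
- The shift of the noise in Lemma 2 is of the kind used by Kalai and Vempala [9].
- Theorem 3 uses Dobzinski's idea [4] of letting an agent report the prices offered to him. Dobzinski [3] had also separated truthful mechanisms from approximation schemes in a modified multi-unit auction.

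## 3. An approximation scheme for the MU and MinMU

Let $Y\subseteq\prod_i\{0,\dots,u_i\}$ be the set of feasible $y$. In this section we use only two properties of $Y$.

1. $Y$ is nonempty and upward closed.
2. $Y$ is *tractable*. Given for each agent a list of quantities with nonnegative integer costs, we can choose one entry per list so as to obtain a cheapest point of $Y$, or find that there is none. The time is polynomial in the input length, including the description of $Y$, and in the largest cost.

In particular, we can test membership in $Y$. The MinMU is tractable by the dynamic program that stores the largest total quantity for each total cost. The same holds for constraints $\sum_{i\in S}y_i\ge d_S$ on a laminar family of sets $S$, such as demands with due dates. For general $Y$, the maximization version is to maximize $\sum_i p_i(u_i-y_i)$ over $Y$.

The mechanism *Staircase* solves a separate problem for each agent. In it, the agent's own cost is only multiplied by a random weight, while all other costs also carry a small random surcharge. The others therefore look slightly dearer at the margin than they are, and we shall see that this guarantees feasibility. The surcharge depends on the binary digits of the cost, which makes exact optimization easy on average. The random weights keep the cost of any surplus small.

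We may assume $1/\varepsilon\in\mathbb N$. Let $K$ be the least power of 2 with $K\ge 8n/\varepsilon$, and put
$$\delta:=\frac{\varepsilon}{4K},\qquad \gamma:=\frac{\varepsilon\delta}{4n},\qquad \eta:=\frac{\gamma}{4B},\qquad N:=2nB,\qquad L:=16N^3 .$$
A *noise variable* is a number $Z/(2L)\in[-\frac12,\frac12]$, where $Z+L$ counts the heads in $2L$ fair coin tosses. For a vector $r$ of $B$ noise variables and an integer $0\le t<2^B$ we define
$$S_r(t):=\sum_{\ell=0}^{B-1}2^\ell\Big(\lfloor t/2^\ell\rfloor+r_\ell\,\mathrm{bit}_\ell(t)\Big),\tag{1}$$
where $\mathrm{bit}_\ell(t)$ is the binary digit of $t$ in position $\ell$.

Agent $j$ is assigned a weight $\lambda_j\in[1,1+\varepsilon/4]$ and two noise vectors $r^j,\tilde r^j$. With $H_j:=\lfloor P_j/2\rfloor$ we split his cost into
$$\alpha_j(q):=\min\{g_j(q),H_j\},\qquad \beta_j(q):=P_j-\max\{g_j(q),H_j\}.$$
Thus $\alpha_j$ is nondecreasing, $\beta_j$ is nonincreasing, and $g_j=\alpha_j-\beta_j+P_j-H_j$. His surcharge and his surcharged cost are
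$$s_j(q):=\eta\big(S_{r^j}(\alpha_j(q))-S_{\tilde r^j}(\beta_j(q))+S_{\tilde r^j}(P_j-H_j)\big),\qquad h_j:=\lambda_jg_j+s_j .$$

For an interval $J\subseteq\{0,\dots,u_i\}$, the subproblem $\mathrm{SP}(i,J)$ is
$$\min\ \lambda_ig_i(y_i)+\sum_{j\ne i}h_j(y_j)\qquad\text{s.t.}\quad y\in Y,\ y_i\in J .$$
We write
$$F_i(q):=\min\Big\{\sum_{j\ne i}h_j(y_j):\ y\in Y,\ y_i=q\Big\},$$
with $\min\emptyset=\infty$. This function is nonincreasing and does not depend on the report of agent $i$. Finally, let $q_i^0$ be the least $q$ with $F_i(q)<\infty$ if the agents are sellers, and let $q_i^0:=u_i$ if they are buyers. It depends only on $Y$.

**Algorithm 1** (*Staircase*).

1. [Random choices, independent of each other and of the reports]
   For $j=1,\dots,n$ choose $k_j$ uniformly from $\{1,\dots,K\}$, set $\lambda_j:=1+\delta k_j$, and draw $r^j,\tilde r^j$.
2. [Quantities]
   For $i=1,\dots,n$ find an optimal solution $y^i$ of $\mathrm{SP}(i,\{0,\dots,u_i\})$ and set $q_i:=\max\{q: g_i(q)=g_i(y^i_i)\}$.
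3. [Payments]
   For $i=1,\dots,n$ solve $\mathrm{SP}(i,\{q_i^0\})$ and set $\pi_i:=(F_i(q_i^0)-F_i(q_i))/\lambda_i$.
4. Return $(q_1,\dots,q_n)$ and $(\pi_1,\dots,\pi_n)$.

Raising $y_i^i$ to $q_i$ preserves feasibility and the objective value, so we assume $y^i_i=q_i$. In particular, $q_i$ minimizes $\lambda_ig_i+F_i$, and step 2 also yields $F_i(q_i)$.

The first lemma collects the properties of the surcharge.

**Lemma 1.** *For every choice of the weights and the noise the following hold.*

*(a) $s_j(q)$ is a strictly increasing function of $g_j(q)$.*

*(b) $0\le s_j(q)\le\gamma g_j(q)$ and $s_j(u_j)-s_j(q)\le\gamma(P_j-g_j(q))$.*

*(c) If the digits of $\alpha_j$ and $\beta_j$ in all positions above $\ell$ are constant on a set of quantities, then $h_j$ varies by at most $10\cdot2^\ell$ on this set.*

**Proof.** When $t$ increases by 1, the $\ell$th term of (1) stays the same or increases by $2^\ell(1\pm r_\ell)>0$, and the term with $\ell=0$ always increases. Hence $S_r$ is strictly increasing, which gives (a).

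Each term of (1) is at most $2t$, so $0\le S_r(t)\le 2Bt$. It follows that $s_j(0)=0$ and $s_j(u_j)\le\gamma P_j/2$.

If $g_j(q)\le H_j$, then $s_j(q)=\eta S_{r^j}(g_j(q))\le\gamma g_j(q)$. Otherwise $g_j(q)\ge P_j/2$, and $s_j(q)\le s_j(u_j)\le\gamma g_j(q)$.

If $g_j(q)\ge H_j$, then $s_j(u_j)-s_j(q)=\eta S_{\tilde r^j}(P_j-g_j(q))\le\gamma(P_j-g_j(q))$. Otherwise $P_j-g_j(q)\ge P_j/2$, and the same bound follows from $s_j(u_j)\le\gamma P_j/2$. This proves (b).

If $t$ is a multiple of $2^{\ell+1}$ and $0\le t'<2^{\ell+1}$, then $S_r(t+t')=S_r(t)+S_r(t')$. On the set in (c), therefore, $s_j$ varies by at most $2\eta\cdot2B\cdot2^{\ell+1}\le2^{\ell+1}$. Moreover, $g_j$ varies by at most $2^{\ell+2}$, and $\lambda_j\le2$. $\square$

The running time rests on the next lemma. Its algorithm works at every scale of the costs and needs no estimate of the optimum.

**Lemma 2.** *For all reports and weights, a feasible problem $\mathrm{SP}(i,J)$ can be solved exactly in fully polynomial expected time, where the expectation is over the noise.*

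**Proof.** We list the $M:=2(n-1)B\le N$ digits of the numbers $\alpha_j(y_j),\beta_j(y_j)$, $j\neq i$, in a fixed order of nonincreasing positions $\ell(1)\ge\dots\ge\ell(M)$. We call the resulting word $\sigma(y)\in\{0,1\}^M$ the *signature* of $y$. For a word $\omega$, let $Y_\omega$ be the set of feasible solutions whose signature begins with $\omega$, and let $\mathrm{val}(\omega)$ be the least objective value on $Y_\omega$. We put
$$\Delta_\tau:=\frac{\eta\,2^{\ell(\tau)}}{18nL}.$$

*Estimates.* Let $\omega$ have length $\tau\ge1$. We show how to compute, in polynomial time, a value $V(\omega)$ with
$$\mathrm{val}(\omega)\le V(\omega)\le\mathrm{val}(\omega)+\Delta_\tau.\tag{2}$$

Since $\alpha_j$ and $\beta_j$ are monotone, $\omega$ restricts each $y_j$, $j\ne i$, to an interval $I_j$, which we find by binary search. If some $I_j$ is empty, so is $Y_\omega$. By Lemma 1(c), $h_j$ varies by at most $R:=10\cdot2^{\ell(\tau)}$ on $I_j$.

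Set $\bar y_j:=\max I_j$ for $j\neq i$, and let $\bar y_i$ be the least element of $J$ with $\bar y\in Y$. If there is none, $Y_\omega$ is empty. Otherwise every $y\in Y_\omega$ has $y_i\ge\bar y_i$. Comparison with $\bar y$ shows that an optimal $y\in Y_\omega$ also satisfies $\lambda_ig_i(y_i)\le\lambda_ig_i(\bar y_i)+nR$. These two conditions define an interval $I_i\subseteq J$.

Each of the $n$ summands of the objective is now nondecreasing and varies by at most $nR$ on its interval. We subtract its minimum, multiply by $n/\Delta_\tau$ and round down. The resulting integers are at most $180n^3L/\eta$. For each of them we keep the largest quantity that attains it, again by binary search. As $Y$ is upward closed, this does not change the rounded optimum. As $Y$ is tractable, we can find that optimum, and its true objective value satisfies (2).

If $\tau=M$, then $g_j$ is constant on $I_j$ for all $j\ne i$. In this case $\bar y$ is exactly optimal in $Y_\omega$.

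*The search.* We start by visiting the empty word. At a visited word $\omega$ of length $\tau-1<M$ we compute $V(\omega0)$ and $V(\omega1)$. We visit each child whose estimate is at most the smaller estimate plus $\Delta_\tau$.

By (2), a child with the same value as $\omega$ is always visited. Hence the best of the exact solutions at the visited words of length $M$, the *leaves*, is optimal. At most $M+1$ words are visited per leaf, so it remains to bound the expected number of leaves.

By (2), a visited child of $\omega$ has value at most $\mathrm{val}(\omega)+2\Delta_\tau$. Let $\sigma$ be a visited leaf and let $\sigma'$ be another signature that first differs from $\sigma$ in place $\tau$. Each digit position occurs fewer than $2n$ times, so
$$\mathrm{val}(\sigma)-\mathrm{val}(\sigma')\le2\sum_{t\ge\tau}\Delta_t\le8n\Delta_\tau<\frac{\eta2^{\ell(\tau)}}{2L}.\tag{3}$$

*The number of leaves.* By (1), all signatures $\sigma,\sigma'$ of feasible solutions satisfy
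$$\mathrm{val}(\sigma)-\mathrm{val}(\sigma')=a_\sigma-a_{\sigma'}+\eta\sum_{t=1}^M2^{\ell(t)}r_t(\sigma_t-\sigma'_t).\tag{4}$$
Here the numbers $a_\sigma$ do not depend on the noise, and $r_t$ is the noise variable of digit $t$, negated for digits of a $\beta_j$. By symmetry, $r=(r_1,\dots,r_M)$ consists of independent noise variables.

Let $W_\sigma$ be the set of $r\in\mathbb R^M$ for which the right side of (4) is negative for all $\sigma'\ne\sigma$. These sets are pairwise disjoint. Let $r^\sigma$ arise from $r$ by subtracting $1/(2L)$ where $\sigma_t=1$ and adding $1/(2L)$ where $\sigma_t=0$. This lowers the right side of (4) by at least $\eta2^{\ell(\tau)}/(2L)$. By (3), if $\sigma$ is visited under $r$, then $r^\sigma\in W_\sigma$.

Call $r$ *typical* if $|2Lr_t|\le4N^2$ for all $t$. For an integer $|k|\le4N^2$,
$$\frac{\Pr[Z=k]}{\Pr[Z=k\pm1]}\le\frac{L+|k|+1}{L-|k|}\le1+\frac1N .$$
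Thus a typical $r$ is at most $(1+1/N)^M<3$ times as likely as $r^\sigma$. The map $r\mapsto r^\sigma$ is injective, so
$$\sum_\sigma\Pr[r\text{ is typical and }\sigma\text{ is visited}]\le3\sum_\sigma\Pr[r\in W_\sigma]\le3 .$$
By Hoeffding's inequality, $r$ fails to be typical with probability at most $2Ne^{-16N^4/L}=2Ne^{-N}$. There are at most $2^N$ leaves in any case, and $2N(2/e)^N<3$. The expected number of leaves is therefore less than 6. $\square$

We can now prove the main result.

**Theorem 1.** *Let $Y$ be nonempty, upward closed and tractable, as it is for the MinMU. Then Staircase is universally truthful, always returns a point of $Y$, and runs in fully polynomial expected time on every input. It satisfies*
$$\mathbb E\sum_{i=1}^n g_i(q_i)\le z_{\min}+\varepsilon\min\{z_{\min},z_{\max}\}.\tag{5}$$
*Thus it is $\varepsilon$-approximate for the minimization and the maximization version at the same time.*

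**Proof.** The running time follows from Lemma 2. For truthfulness and feasibility we fix the random choices.

The utility of agent $i$ is
$$\pi_i-g_i(q_i)=\frac{F_i(q_i^0)-\big(\lambda_ig_i(q_i)+F_i(q_i)\big)}{\lambda_i}.$$
His report does not affect $F_i$, and a true report makes $q_i$ minimize the bracket. Hence the mechanism is truthful.

Let $y^*$ minimize $\sum_jh_j(y_j)$ over $Y$. Then $y_i^*$ minimizes $\lambda_ig_i+s_i+F_i$, whereas $q_i$ minimizes $\lambda_ig_i+F_i$. Adding the two resulting inequalities gives $s_i(y_i^*)\le s_i(q_i)$. Lemma 1(a) yields $g_i(y_i^*)\le g_i(q_i)$. As $q_i$ is the largest quantity with its cost, $q_i\ge y_i^*$. This holds for all $i$, so the outcome lies in $Y$.

We turn to (5). Put $\zeta:=\min\{z_{\min},z_{\max}\}$, $g(y):=\sum_jg_j(y_j)$ and $p(y):=\sum_jP_j-g(y)$. For every $\lambda\in[1,1+\varepsilon/4]^n$, fix a point $y(\lambda)\in Y$ that minimizes $\sum_j\lambda_jg_j(y_j)$. It also maximizes $\sum_j\lambda_j(P_j-g_j(y_j))$. Therefore $g(y(\lambda))\le(1+\varepsilon/4)z_{\min}$ and $p(y(\lambda))\ge(1-\varepsilon/4)z_{\max}$, which together give
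$$g(y(\lambda))\le z_{\min}+\tfrac{\varepsilon}{4}\zeta\le2z_{\min}.\tag{6}$$

The optimality of $y^i$ and Lemma 1(b) give
$$\sum_j\lambda_j\big(g_j(y^i_j)-g_j(y_j(\lambda))\big)\le\sum_{j\ne i}\big(s_j(y_j(\lambda))-s_j(y_j^i)\big)\le\gamma\min\{g(y(\lambda)),p(y^i)\}\le2\gamma\zeta .$$
Let $\lambda'$ arise from $\lambda$ by lowering $\lambda_i$ by $\delta$. By the last inequality and the optimality of $y(\lambda)$ and $y(\lambda')$,
$$\sum_j\lambda_jg_j(y_j^i)\le\sum_j\lambda_jg_j(y_j(\lambda'))+2\gamma\zeta,\qquad \sum_j\lambda_j'g_j(y_j(\lambda'))\le\sum_j\lambda'_jg_j(y_j^i).$$
Adding these and dividing by $\delta$, we obtain
$$g_i(q_i)\le g_i(y_i(\lambda'))+2\gamma\zeta/\delta.\tag{7}$$

Now fix the other weights and sum $g_i(y_i(\lambda'))-g_i(y_i(\lambda))$ over $k_i=1,\dots,K$. The sum telescopes to $g_i(y_i)-g_i(\hat y_i)$, where $y$ and $\hat y$ are the minimizers for $k_i=0$ and $k_i=K$. This difference is at most $g(y)\le2z_{\min}$, and it is also at most $p(\hat y)\le z_{\max}$. Hence
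$$\mathbb E\,g_i(y_i(\lambda'))\le\mathbb E\,g_i(y_i(\lambda))+2\zeta/K .$$
Summing (7) over $i$ and using (6), we get
$$\mathbb E\sum_ig_i(q_i)\le z_{\min}+\Big(\frac\varepsilon4+\frac{2n}K+\frac{2n\gamma}\delta\Big)\zeta\le z_{\min}+\varepsilon\zeta.\qquad\square$$

For every random choice, the utility of a truthful agent is at least $-g_i(q_i^0)$. So a seller is paid at least his cost, provided the others can meet the demand without him. A buyer pays an amount between 0 and his profit.

## 4. Mechanisms with bounded communication for the MinMU

The search in Lemma 2 cannot simply be stopped when it takes too long, because an agent could then influence whether it is stopped. In this section we show that the difficulty is inherent. We count only the bits that the agents exchange, and allow each of them unlimited computation on his own function. We first give a deterministic mechanism and then show that its dependence on $m$ is essentially best possible.

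The mechanism *Price List* uses the *scales* $T\in\{0,1,2,4,\dots,2^B\}$. For each scale let
$$U_j(T):=\max\{q:g_j(q)\le T\},\qquad l_i(T):=d-\sum_{j\ne i}U_j(T).$$
Thus $l_i(T)$ is what seller $i$ has to supply if each other seller spends at most $T$. A quantity $q\in\{0,\dots,u_i\}$ is *allowed* if $q\ge l_i(2^B)$. For an allowed $q$, let $T_i(q)$ be the least scale $T$ with $q\ge l_i(T)$. This function is nonincreasing.

Let $G:=\{\lceil(1+1/n)^k\rceil:k\ge0\}$. For each integer $x\ge0$, the set $G$ has an element in $(x,\,x+x/n+1]$. The step from $q$ to $q+1$ is *marked* if
$$T_i(q+1)<T_i(q)\qquad\text{or}\qquad q+1-l_i(T_i(q))\in G.$$
The number of marked steps with a given value of $T_i(q)$ is at most
$$\Gamma:=\min\{m,\,1+|G\cap[1,nm]|\}=O(n\log nm).$$
We put $\Lambda:=\lceil\sqrt{m/\Gamma}\,\rceil$.

**Algorithm 2** (*Price List*).

1. [Announcements] Each seller $j$ announces $U_j(T)$ for all scales $T$.
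2. [Prices] Seller $i$ is offered 0 for his least allowed quantity. The step from $q$ to $q+1$ raises the offer by $T_i(q)/\Lambda$, and by a further $\Lambda T_i(q)$ if it is marked.
3. [Quantities] Seller $i$ supplies the largest allowed quantity $y_i$ that maximizes offer minus cost, and is paid the offer.

**Theorem 2.** *Price List is truthful, meets the demand, and has cost at most $(1+10n\sqrt{m\Gamma})\,z_{\min}$. It uses $O(nB\log(m+1))$ bits of communication.*

**Proof.** The offers to a seller do not depend on his report, so the mechanism is truthful. Each seller sends $B+3$ quantities. By the choice of $y_i$,
$$\text{if } y_i<q\le U_i(T),\text{ then the offer rises by less than } T \text{ from } y_i \text{ to } q.\tag{8}$$

Suppose that $\sum_iy_i<d$. Let $T^*$ be the least scale with $W:=\sum_jU_j(T^*)-d\ge0$, and write $T_i:=T_i(y_i)$.

First, $T_i\le T^*$ for all $i$. Otherwise $y_i<l_i(T^*)\le U_i(T^*)$. The first step above $y_i$ at which $T_i(\cdot)$ drops is then marked, ends at or below $l_i(T^*)$, and raises the offer by at least $T_i>T^*$. This contradicts (8).

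Second, $T_i\ge T^*/\Lambda$ for all $i$. Suppose not, and let $T'$ be the scale preceding $T^*$, so that $T_i\le T'$. Since $y_i\ge l_i(T_i)$ and the demand is missed, some $j\ne i$ has $y_j<U_j(T_i)$. By the minimality of $T^*$,
$$y_j<U_j(T')<l_j(T'),$$
and so $T_j=T^*$. The step from $y_j$ to $y_j+1$ then raises the offer by at least $T^*/\Lambda>T_i$, contradicting (8).

Now consider a seller with $y_i<U_i(T^*)$. No step between these two quantities is marked, since the first marked one would raise the offer by at least $\Lambda T_i\ge T^*$. Put $x:=y_i-l_i(T_i)$. Then $0\le x\le U_i(T^*)-l_i(T^*)=W$, and $G$ has no element in $(x,\,x+U_i(T^*)-y_i]$. It follows that
$$U_i(T^*)-y_i\le x/n\le W/n .$$
The bound $U_i(T^*)-y_i\le W/n$ is trivial for the other sellers. Summing it over $i$ gives $\sum_iy_i\ge d$, a contradiction.

Finally, let $y^*$ be optimal and let $\hat T\le2z_{\min}$ be the least scale with $\hat T\geq\max_jg_j(y^*_j)$. Then $y_i^*\ge l_i(\hat T)$. So $y^*_i$ is allowed, and $T_i(q)\le\hat T$ for all $q\ge y_i^*$. Above $y_i^*$ the offer rises in total by at most
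$$\hat T\,(m/\Lambda+2\Lambda\Gamma)\le10\sqrt{m\Gamma}\,z_{\min}.$$
By the choice of $y_i$, this also bounds $g_i(y_i)-g_i(y_i^*)$. Summing over $i$ completes the proof. $\square$

The next theorem shows that the exponent $\frac12$ is tight. It does not require the protocol to compute the payments.

**Theorem 3.** *Let $n\ge2$, $u_1=\dots=u_n=m$ and $d=(n-1)m$, with costs in $\{0,\dots,m\}$. Let $\rho\in\mathbb N$. Consider a probability distribution over truthful deterministic mechanisms, each of which determines the quantities by a protocol with at most $C$ bits on every input. If the expected cost is at most $\rho z_{\min}$ on every input, then*
$$C\ge\Big\lfloor\frac{m}{5120\rho^2}\Big\rfloor-1 .$$

**Proof.** Sellers $3,\dots,n$ have cost 0 throughout. Every feasible solution satisfies $y_1+y_2\ge m$, and every such pair extends to a feasible solution at no cost. We denote an instance by the cost functions $(a,b)$ of sellers 1 and 2. Put
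$$R:=8\rho,\qquad s:=\lfloor m/(80R^2)\rfloor,\qquad t:=4R^2s+1 .$$
We may assume $s\ge1$, so that $t\le m/16$. For an $s$-element set $A\subseteq\{1,\dots,m\}$ let
$$a_A(q):=4R\,|A\cap\{1,\dots,q\}|,$$
and let $b^0(q):=t$ for all $q\ge1$. For $k\in\{1,\dots,m\}$ and $l:=m-k+1$ let
$$a^k(q):=\begin{cases}0,&q<k,\\3R+1,&q\ge k,\end{cases}\qquad b^k(q):=\begin{cases}0,&q<l,\\3,&q=l,\\m,&q>l.\end{cases}$$

For a deterministic mechanism, we call $A$ *good* if the cost on $(a_A,b^0)$ is at most $R$ times the optimum. We call $k$ *good* if the same holds on $(a^k,b^k)$. By Markov's inequality, each $A$ and each $k$ is good with probability at least $7/8$.

For a uniformly random $A$, let $X$ be the indicator that $A$ is not good plus the fraction of elements of $A$ that are not good. We can fix a mechanism in the distribution with $\mathbb E_AX\le1/4$. At least half of all sets $A$ then have $X\le1/2$, and we call them *useful*. A useful set is good and has at least $s/2$ good elements.

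*The offers to seller 2.* Let $A$ be useful. On $(a_A,b^0)$ the optimum is at most $4Rs$, so the cost is less than $t$ and seller 2 supplies nothing.

Keep $a_A$ fixed. By truthfulness, the payment to seller 2 depends only on the quantity he supplies. Let $Q_A(q)$ be the largest payment he can obtain while supplying at most $q$, minus his payment for supplying nothing. Then $Q_A$ is nondecreasing and $Q_A(0)=0$. Since cost functions are nondecreasing, the quantity of seller 2 on any instance $(a_A,b)$ maximizes $Q_A-b$. For $b=b^0$ this gives
$$Q_A(m)\le t.\tag{9}$$

Let $k\in A$ be good. On $(a^k,b^k)$ the optimum is at most 3 and the cost is at most $3R$. This forces $y_1=k-1$ and $y_2=l$. Consequently, against $b^k$, no quantity $q\ge k$ earns seller 1 more than $3R+1$ above his payment for $k-1$.

Under $a_A$ every such quantity costs him at least $4R>3R+1$ more than $k-1$. On $(a_A,b^k)$ he therefore supplies at most $k-1$, and seller 2 supplies at least $l$. By (9), seller 2 does not supply more than $l$. His optimality gives
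$$Q_A(m-k+1)-Q_A(m-k)\ge3\qquad\text{for every good } k\in A.\tag{10}$$

*Counting transcripts.* For a useful $A$ define $b_A(0):=0$ and $b_A(q):=\lfloor Q_A(q)\rfloor+1$ for $q\ge1$. By (9) this is an admissible cost function. On $(a_A,b_A)$ seller 2 supplies nothing.

Suppose that $A$ and $A'$ are useful and that $(a_A,b_A)$ and $(a_{A'},b_{A'})$ produce the same transcript. Then $(a_{A'},b_A)$ produces it too, so seller 2 again supplies nothing. Hence $Q_{A'}\le b_A\le Q_A+1$. By symmetry, $|Q_A-Q_{A'}|\le1$ everywhere.

For each transcript that arises in this way, fix one useful $A$ producing it and let
$$J:=\{k:Q_A(m-k+1)-Q_A(m-k)\ge1\}.$$
By (9), $|J|\le t\le m/16$. By (10), every useful $A'$ with this transcript has all its good elements in $J$, so $|A'\cap J|\ge s/2$. A uniformly random $s$-element set has this property with probability at most $2^s16^{-s/2}=2^{-s}$.

There are at most $2^C$ transcripts, and at least half of all sets are useful. Thus $2^{C-s}\ge1/2$, which is the assertion. $\square$

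For fixed $n$ and costs in $\{0,\dots,m\}$, Theorems 2 and 3 show that the best factor with polylogarithmic worst-case communication is $m^{1/2+o(1)}$. This holds for deterministic and for universally truthful mechanisms alike. On the same instances, *Staircase* achieves the factor $1+\varepsilon$ with polylogarithmic expected communication for every fixed $\varepsilon$. It can therefore be neither derandomized nor given a polynomial worst-case running time.

The maximization version behaves differently, as it has a deterministic truthful polynomial-time mechanism that secures half of the optimum [6].
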